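# The Exact Margin Error Exponent of Greedy Boosting over a Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that greedy minimization of the exponential loss over a convex hull makes the margin error decay exponentially on separable data. We determine the exact worst-case exponent for weak learners with values in [−1, 1], at every fixed margin ρ and threshold θ with 0 < θ < ρ < 1. For each large number of steps, a single data set proves the lower bound for all values of the scaling factor. The exponent is strictly smaller than the one attainable by votes of the same size, and the ratio is unbounded over ρ and θ.

## 1 Introduction

The aim of boosting is to build a good classifier by voting a small number of weak learners. A common measure of a vote is its margin error, the fraction of examples whose margin is at most a threshold θ. This quantity controls generalization [11]. When the data can be separated with margin ρ > θ, one would like to know how fast it decreases with the number k of steps.

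Zhang [13] studied this question for a greedy algorithm in the style of [5, 1]. The algorithm minimizes an exponential loss with a scaling factor A. At each step it chooses the weak learner and its weight jointly and exactly. For ρ = 2γ and θ = γ, he proved that a suitable A gives margin error at most exp(−γ²(k+3)/32).

In this paper, we find how far this bound can be improved. Let I(s) be the relative entropy of a ±1 variable of mean s with respect to one of mean ρ. We show that for fixed 0 < θ < ρ < 1 and weak learners with values in [−1, 1], the worst-case margin error with the best A is exp(−Γk + o(k)), where

$$\Gamma=\max_{\theta<s<\rho}\ \frac{s-\theta}{\int_0^s dz/I(z)}. \tag{1}$$

This remains true if A is chosen after seeing the data. On n examples, the worst-case number of steps needed to raise every margin above θ is (1+o(1))(ln n)/Γ. For small γ, the constant 1/32 can be raised to 3 − 2√2 and no further.

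Several earlier works are related. Bounds of order (ln n)/(ρ−θ)² are known for other boosting methods [8], including a first-order method for the same objective [12]. The best possible order is studied in [6, 4], up to constant factors. Multiplicative weight methods attain the exponent I(θ) [3, 8], which is optimal. We know of no earlier result that determines the exponent of Zhang's algorithm or separates it from I(θ).

The closest lower bounds concern AdaBoost. Rudin, Daubechies and Schapire [9] found cycles along which it misses the maximum margin. The same authors [10] showed that its margin guarantee is tight when the weak learner may return a suboptimal hypothesis. We borrow from these works the idea of keeping the edges large while the example weights stay bounded. In our setting the algorithm makes the best choice from one fixed family, so all past and future learners compete at every step.

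The paper is organized as follows. Section 2 states the algorithm. Section 3 proves the improved bound, and Section 4 proves that it is sharp. Section 5 evaluates Γ in some examples, and Section 6 concludes.

## 2 Greedy Algorithm

We write x for a labeled example and absorb the label into each weak learner. Thus h(x) ∈ [−1, 1] is the prediction multiplied by the label. A family H of weak learners *has margin ρ* if some convex combination of its members is at least ρ on every example. The margin error of v is P(v ≤ θ), where P is the distribution of examples. Throughout, 0 < θ < ρ < 1 are fixed.

The following is the algorithm of [13, Section 4.2]. As there, we assume that each minimum is attained.

**Algorithm 2.1 (Greedy boosting with scale A > 0)**

> let v⁰ = 0
> for t = 1, 2, …
>   choose h ∈ H and α, a ∈ [0, 1] to minimize ln E exp(−A[(1−α)vᵗ⁻¹ + αah])
>   let vᵗ = (1−α)vᵗ⁻¹ + αah
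> end

We denote the weight vector of vᵗ by wᵗ, so that ‖wᵗ‖₁ ≤ 1. It is convenient to use F = Av and ℓ(F) = −ln E e^{−F}. With u = αA and β = αaA, a step maximizes ℓ(F′) over

$$F'=(1-u/A)F+\beta h,\qquad 0\le\beta\le u\le A,\quad h\in H. \tag{2}$$

We call the increase in ℓ the *gain*. Define

$$I(s,q)=\frac{1+s}{2}\ln\frac{1+s}{1+q}+\frac{1-s}{2}\ln\frac{1-s}{1-q},\qquad B(s,q)=\operatorname{artanh}q-\operatorname{artanh}s,$$

$$I(s)=I(s,\rho),\qquad T(s)=\int_0^s\frac{dz}{I(z)}.$$

On [0, ρ), the function I decreases to 0, and T increases from 0 to ∞. We set T(s) = ∞ for s ≥ ρ. The maximum in (1) is attained at some s\* ∈ (θ, ρ).

## 3 Approximation bound

The following standard facts follow from convexity and differentiation.

**Proposition 3.1** *Let h ∈ [−1, 1] have mean q ∈ (−1, 1), and let β ≥ 0. Then E e^{−βh} ≤ cosh β − q sinh β. If h is ±1-valued, equality holds, and reweighting by e^{−βh} changes its mean to tanh(artanh q − β).*

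*For 0 ≤ s < q, the strictly concave function −βs − ln(cosh β − q sinh β) has maximum I(s, q), attained at β = B(s, q). For q ≤ s, its maximum over β ≥ 0 is zero.*

**Lemma 3.1** *Suppose H has margin ρ and A ≥ artanh ρ. Then s_t = ℓ(Avᵗ)/A satisfies T(s_t) ≥ t/A.*

*Proof.* The sequence s_t is nondecreasing and starts at 0, so we may suppose s_t < ρ. Let F = Avᵗ and β = B(s_t, ρ) ≤ A. As in [5, 1, 13], we average over the learners in a combination of margin ρ. At each x, the average of e^{−βh(x)} is at most cosh β − ρ sinh β. Hence some h satisfies

$$E\,e^{-(1-\beta/A)F-\beta h}\le(\cosh\beta-\rho\sinh\beta)\,E\,e^{-(1-\beta/A)F}\le(\cosh\beta-\rho\sinh\beta)\,(E\,e^{-F})^{1-\beta/A}. \tag{3}$$

The second inequality is Jensen's. Taking logarithms gives s_{t+1} ≥ s_t + I(s_t)/A. Since 1/I is increasing, T(s_{t+1}) ≥ T(s_t) + 1/A. □

**Theorem 3.1** *Suppose H has margin ρ and k ≥ T(s\*) artanh ρ. With A = k/T(s\*), Algorithm 2.1 satisfies P(vᵏ ≤ θ) ≤ e^{−Γk}.*

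*Proof.* Lemma 3.1 gives s_k ≥ s\*. By Markov's inequality, P(vᵏ ≤ θ) ≤ exp(−A(s\* − θ)) = e^{−Γk}. □

## 4 Lower bound

The *edge* of a learner is its mean after the examples are reweighted by e^{−F}. The first inequality in (3) is nearly tight for ±1-valued learners of edge ρ. The second is nearly tight when F/A is almost constant. Independent coins meet only the first requirement. We therefore build blocks of learners whose fluctuations cancel, and arrange for the algorithm to select the block suited to its current state.

### 4.1 Blocks

Given a law for (h₁, …, h_b) ∈ {±1}^b and c ∈ ℝ^b, *tilting by c* means reweighting by exp(−Σ c_i h_i). Let q_i(c) be the tilted mean of h_i. Its partial derivatives are, up to sign, covariances of ±1 variables, so

$$|q_i(c)-q_i(c')|\le\|c-c'\|_1. \tag{4}$$

Let **1**_j be the vector with j ones followed by zeros.

**Lemma 4.1** *Fix r ∈ (0, 1) and b ≥ 2. There are laws P_μ on {±1}^b, continuous in μ ∈ (0, r), with the following properties for β = B(μ, r).*

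*(a) On the support, each partial sum h₁ + ⋯ + h_j stays in an interval of length 8.*

*(b) For 0 ≤ j < b, we have q_{j+1}(β**1**_j) = r, and q_i(β**1**_j) < r for i ≠ j+1.*

*(c) For all i and 0 < λ ≤ 1, we have q_i(λβ**1**_b) < r.*

*(d) For all i and j, we have q_i(β**1**_j) ≥ μ.*

*Proof.* We use the Sturmian coding of a rotation [7]. Let κ = 2β, and define ω ∈ (0, 1) by

$$\frac{e^{\kappa\omega}-1}{e^\kappa-1}=\frac{1-r}{2}.$$

Let X₀ have density proportional to e^{κx} on [0, 1), and let X_j be the fractional part of X₀ − jω. Put g_j = −1 if X_{j−1} < ω, and g_j = 1 otherwise. Since X_j − X_{j−1} = −ω + (1−g_j)/2,

$$g_1+\dots+g_j=j(1-2\omega)-2(X_j-X_0). \tag{5}$$

After tilting g by λβ**1**_j with 0 < λ ≤ 1, the density is therefore proportional to exp(κ[(1−λ)X₀ + λX_j]).

Use z = X_{i−1} as the coordinate, which preserves Lebesgue measure. Each X_l − z is nonincreasing in z, and it is nonconstant when |l − (i−1)| = 1. Thus the tilted density of z is e^{κz} times a nonincreasing factor. It follows that the event z < ω has probability at least (1−r)/2, with equality only if the factor is constant. So the tilted mean of g_i is at most r. Moreover:

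- it equals r if i = j+1 and λ = 1;
- it is less than r if i = j;
- it is less than r if j = 0 and i = 2.

Next use z = X_i, so that g_i = −1 exactly when z ≥ 1−ω. By the same argument, this event is most likely when the factor is constant. That happens for j = i and λ = 1, where the mean of g_i is tanh(artanh r − β) = μ. Hence the tilted mean is always at least μ.

Finally, take an independent copy g′ of g and an independent uniform τ ∈ {0, …, b}. Let P_μ be the law of

$$(g_1,\dots,g_\tau,\ g'_1,\dots,g'_{b-\tau}).$$

This law is continuous in μ, and (a) follows from (5). Given τ, each tilt in the lemma acts separately on g and g′, in the form just studied. Each q_i is a mixture of the resulting conditional means, with all mixture weights positive. This proves (d), the equality in (b), and the bounds q_i ≤ r.

For strictness, one value of τ suffices. In (c), and in (b) with i ≤ j, take τ = i. In (b) with i ≥ j+2, take τ = i−2, so that h_i = g′₂ and g′ is not tilted. □

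### 4.2 The data set

Fix ε > 0. We choose constants in the following order.

1. Choose δ ∈ (0, 1/2) with (1+2δ)Γ/(1−δ) ≤ Γ + ε/2. Let a₀ = min(1, Γ/10). Define m₀ < θ < s̄ by T(m₀) = δT(θ) and T(s̄) = T(θ) + 2/a₀.
2. Choose r ∈ (ρ, 1) and η ∈ (0, m₀/2) such that I(s−η, r) ≤ (1+δ)I(s) for all s ∈ [m₀, s̄].
3. Choose R with Rm₀/2 ≥ 1 + I(0, (1+r)/2). Let λ₀ = e^{−2R/a₀} and C = 8 artanh r + 3.
4. Choose an integer b ≥ 2 with 2C/b ≤ min(ηa₀, I(s̄)/2).
5. Choose σ ∈ (0, (r−ρ)/8) so that the strict inequalities of Lemma 4.1 hold with r − 4σ in place of r, for all μ ∈ [m₀/2, s̄] and λ ∈ [λ₀, 1]. This is possible by compactness.

Let r₀ = tanh(artanh r − σ), so that r − σ ≤ r₀ < r. On [0, s̄] define

$$\psi(m)=\frac{r_0-m}{B(m,r_0)}\in(0,1).$$

This smooth function is strictly decreasing, because artanh is strictly convex on [0, 1).

Now let k be large, let n ≥ e^{(Γ+ε)k}, and put ξ = k^{−1/2}. All O(·) and o(·) terms refer to k → ∞. They may depend on the constants above, but are uniform in n, A and the step number.

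**The product space.** Take a grid of O(k) points of mesh at most 1/k in [m₀/2, s̄]. For each grid point μ, take k *blocks of type μ*. Each has the law P_μ tilted by d_μ**1**₁, where

$$d_\mu=\sigma-2\xi\psi(\mu).$$

Also take L = ⌈ln² n⌉ *coins*, which are ±1 variables of mean (ρ+r)/2. All blocks and coins are independent. For the rest of Section 4, E and ℓ refer to this product law, and osc F is max F − min F on its support.

**The learners.** The family H consists of:

- the constant h₀ = m₀;
- for each block of type μ, its variables h₂, …, h_b and its *entry learner* (1−ξ)h₁ − ξψ(μ)²;
- the coins.

There are O(ln² n) learners, all with values in [−1, 1].

**The examples.** There is one special example x₀. At x₀ the coins equal 1, and every other learner, including h₀, equals θ. The other examples come from the next lemma. Let 𝓕 be the set of affine functions of the block variables and coins that have osc F ≤ (ln n)/4 and coefficients in [−k, k]. The constant term is unrestricted.

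**Lemma 4.2** *For large k, there are points x₁, …, x_{n−1} in the support of the product law such that the coins average at least ρ at each point and, uniformly over F ∈ 𝓕,*

$$\frac1n\sum_{i=1}^{n-1}e^{-F(x_i)}=(1+O(1/k))\,E\,e^{-F}. \tag{6}$$

*Proof.* Draw the points independently. By Hoeffding's inequality, the first requirement fails with probability at most n exp(−L(r−ρ)²/8) = o(1).

The constant term cancels in (6). Since k = O(ln n), the remaining coefficient vectors have a 1/k-net in the ℓ₁ norm of size exp(O(ln³ n)), chosen within 𝓕. For each F in the net, e^{−F}/E e^{−F} lies in [0, n^{1/4}]. Its sample mean therefore differs from 1 by more than 1/k with probability at most 2 exp(−2(n−1)/(k²√n)). A union bound covers the net. Moving to a nearest net point changes e^{−F} by a factor 1 + O(1/k). □

Algorithm 2.1 is run on the uniform distribution over x₀, …, x_{n−1}. We write ℓ̂ for its objective. The average of the coins shows that H has margin ρ. We will show that the algorithm nevertheless uses no coin in its first k steps.

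### 4.3 The run of the algorithm

**Lemma 4.3** *For large k and A ≤ a₀k, no coin receives positive weight in the first k steps.*

*Proof.* Suppose no coin has been used so far. Consider a step (2) with a coin g and β > 0, and let G = (1−u/A)F. Some block is still untouched. Let p be its entry learner and h₁ its first variable.

Both g and h₁ are independent of G under the product law. Also G, G+g and G+h₁ belong to 𝓕. By (6) and Proposition 3.1, the means of g and p over x₁, …, x_{n−1}, weighted by e^{−G}, are (ρ+r)/2 + o(1) and r₀ + o(1). The second exceeds the first by a positive constant.

Replace g by p, keeping u and β. By Proposition 3.1, the contribution of these points to the empirical mean of e^{−F′} falls by at least cβe^{−A}, for a constant c > 0. The contribution of x₀ rises by at most β/n. Since A ≤ Γk/10, the replacement is a strict improvement. □

The next lemma is the main step of the proof.

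**Lemma 4.4** *For large k and A ≥ a₀k, the first step gives F = Ah₀. Steps 2, …, k all have u = β ≤ R. They pass through the blocks one at a time, using the b learners of each block in order.*

*Proof.* At the first step, h₀ offers a gain of at least Am₀, which tends to infinity. Every other learner is negative on a constant fraction of the sample, by (6), and so offers O(1). Since h₀ is positive, its best coefficient is A.

For the current F, let Q be the product law reweighted by e^{−F}, and put

$$s=\ell(F)/A,\qquad m=E_QF/A.$$

The blocks and coins remain independent under Q. Edges will be taken under Q. The *state* of a block of type μ is its coefficient vector in F plus d_μ**1**₁. Thus its law under Q is P_μ tilted by its state. A block is *untouched*, *open* or *finished* according as none, some or all of its learners have been used.

We prove the lemma by induction on the step t, together with two assertions.

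(i) Immediately after the j-th step in a block of type μ, its state is B(μ, r)**1**_j + o(1), and m = μ + o(1).

(ii) After step t,

$$\ell(F)\ge Am_0+(t-1)I(\bar s)/2,\qquad T(s)\le T(m_0)+(1+2\delta)(t-1)/A.$$

The errors in (i) will propagate only through the at most b steps of one block. Errors from finished blocks enter only comparisons that have a fixed positive gap. Hence the o(1) terms are uniform in t.

The assertions hold at t = 1. Assume them after step t < k.

*Step 1: the range of F.* Since a block was finished, its coefficients have been multiplied by some λ ≥ (1−R/A)^k ≥ λ₀. Its state is therefore

$$\lambda B(\mu,r)\mathbf 1_b+(1-\lambda)\sigma\mathbf 1_1+o(1). \tag{7}$$

By Lemma 4.1(a), each open or finished block contributes at most C to osc F. So

$$\operatorname{osc}F\le C\lceil (t-1)/b\rceil\le\eta a_0k\le\eta A. \tag{8}$$

Assertion (ii) gives m₀ ≤ s ≤ s̄. Also ℓ(F) − E_Q F is the relative entropy of Q with respect to the product law, so it lies between 0 and osc F. Hence

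$$m_0/2\le s-\eta\le m\le s\le\bar s.$$

The weights sum to one, so F(x₀) = θA. Together with (8), this shows that F is positive on the whole sample.

If s > θ, then T(m₀) ≤ δT(s), and (ii) gives (1−δ)T(s) ≤ (1+2δ)k/A. By (1), we have s − θ ≤ ΓT(s). Thus, whether or not s > θ,

$$\ell(F)-\theta A\le(\Gamma+\varepsilon/2)k. \tag{9}$$

So x₀ contributes a fraction O(e^{−εk/2}) of the empirical mean of e^{−F}.

*Step 2: the edges.* We apply Lemma 4.1, (4), (7) and the choice of σ.

- The next learner of an open block has edge r + o(1).
- The entry learner of an untouched block has edge r₀ + o(1).
- Every other block learner, and every coin, has edge at most r − 3σ + o(1).

*Step 3: the gain of a learner p ≠ h₀.* First restrict (2) to u ≤ R. Then F′ ∈ 𝓕 by (8), and F′ − F is bounded. So (6) and (9) give ℓ̂(F′) = ℓ(F′) + O(1/k), and likewise for F. Next,

$$\ell(F')-\ell(F)=-\ln E_Q\exp(uF/A-\beta p).$$

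Write F as a constant plus at most k block functions F_j, each bounded by bR. The expectation factors over the blocks and coins. A block not containing p has logarithmic factor (u/A)E_Q F_j + O(A^{−2}). In the block containing p, if there is one, the term uF_j/A is O(1/k). Consequently,

$$\hat\ell(F')-\hat\ell(F)=-um-\ln E_Qe^{-\beta p}+O(1/k). \tag{10}$$

The learner p is within o(1) of a ±1 variable, and its edge is at most r + o(1). By the choice of R, both the gain and its main term in (10) are negative when u = R. Both are concave in (u, β) and vanish at the origin. Their maxima therefore have u < R. They also have u = β, because F and m are positive.

Let q be the edge of p. By Proposition 3.1, the best gain of p is I(m, q) + o(1) if q > m, and o(1) otherwise. When q ≥ ρ, the maximizer satisfies u = β = B(m, q) + o(1).

*Step 4: the gain of h₀.* For a step with h₀ and any u ≤ A, we have F′ ∈ 𝓕. Dropping x₀ gives ℓ̂(F′) ≤ ℓ(F′) + o(1). By Jensen's inequality, the gain is at most

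$$E_Q(F'-F)+o(1)\le\max\{0,A(m_0-m)\}+o(1).$$

If t−1 ≥ b, then (8) gives osc F ≤ (t−1)I(s̄)/2. By (ii), it follows that Am ≥ ℓ(F) − osc F ≥ Am₀.

If t−1 < b, at most one block has been touched, and

$$A(m-m_0)=\sum_{i\le t-1}c_i\,(E_Qh_i-m_0)+o(1),\qquad 0\le c_i\le R.$$

In particular m = m₀ + o(1), so by (i) this block has type m₀ + o(1). Lemma 4.1(d) then shows that the sum is at least −o(1). In both cases h₀ offers gain o(1).

*Step 5: the choice.* Suppose a block of type μ is open. Since I(m, q) is strictly increasing in q > m, Steps 2–4 show that the algorithm takes the next learner of this block. Its coefficient is B(μ, r) + o(1). The earlier coefficients in the block change by O(1/k), so the new state is as stated in (i).

Suppose no block is open. Then the algorithm takes the entry learner of an untouched block, and every type is still available. In an untouched block of type μ, the variable h₁ has edge exactly

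$$q_\mu=\tanh(\operatorname{artanh}r_0+2\xi\psi(\mu)).$$

By (10) and Proposition 3.1, the best gain of its entry learner is

$$I\!\left(\frac{m+\xi\psi(\mu)^2}{1-\xi},\,q_\mu\right)+O(1/k).$$

The derivative of I(s, q) with respect to s is −B(s, q), and its derivative with respect to artanh q is q − s. Since ξ² = 1/k, this gain equals

$$I(m,r_0)+\xi B(m,r_0)\left[\psi(m)^2-m-(\psi(\mu)-\psi(m))^2\right]+O(1/k).$$

Some grid point lies within 1/k of m. The chosen type must therefore satisfy (ψ(μ) − ψ(m))² = O(k^{−1/2}), and so μ = m + o(1). The coefficient is B(m, r₀) + o(1) = B(μ, r) − σ + o(1). Adding d_μ gives the state in (i).

*Step 6: closing the induction.* The step changes the coefficient of h₀ by at most R. It changes E_Q F_j by O(1) in the active block. In each other block it changes E_Q F_j by O(1/k), since this mean is a Lipschitz function of the block's bounded coefficients. So m changes by O(1/k), which completes (i).

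The chosen learner has edge between ρ and r + o(1). Hence ℓ increases by at least I(s̄)/2, and by at most

$$I(s-\eta,r)+o(1)\le(1+\delta)I(s)+o(1).$$

Thus s changes by O(1/k), and T(s) increases by at most (1+2δ)/A. This proves (ii). □

All learners other than the coins equal θ at x₀. Lemmas 4.3 and 4.4 therefore give the following result.

**Theorem 4.1** *Let 0 < θ < ρ < 1 and ε > 0. For all sufficiently large k and all n ≥ e^{(Γ+ε)k}, there are n examples and a family of O(ln² n) weak learners, with values in [−1, 1] and margin ρ, that have the following property. On one fixed example x₀, Algorithm 2.1 run with the uniform distribution satisfies*

$$v^t(x_0)=\theta\,\|w^t\|_1\le\theta\qquad(t=1,\dots,k),$$

*for every A > 0 and every way of breaking ties.*

In particular, rescaling the weights to sum to one does not help. Combining Theorems 3.1 and 4.1 gives the exact rate.

**Theorem 4.2** *Fix 0 < θ < ρ < 1, and consider all distributions and all families of [−1, 1]-valued learners with margin ρ. As k → ∞, both*

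$$\inf_A\ \sup_{P,H}\ P(v^k\le\theta)\qquad\text{and}\qquad\sup_{P,H}\ \inf_A\ P(v^k\le\theta)$$

*equal exp(−Γk + o(k)). On n equally weighted examples, the worst-case number of steps until all margins exceed θ is (1+o(1))(ln n)/Γ. This holds whether the best A is chosen before or after seeing the data.*

*Proof.* The first quantity is at least the second, and Theorem 3.1 bounds it by e^{−Γk}. Theorem 4.1 with n = ⌈e^{(Γ+ε)k}⌉ bounds the second below by 1/n.

For the last claim, k > (ln n)/Γ makes the error in Theorem 3.1 less than 1/n, hence zero. Conversely, Theorem 4.1 applies with k = ⌊(ln n)/(Γ+ε)⌋. □

## 5 Examples

In this section, we compare Γ with the bound in [13] and with the best exponent available to any vote of k learners.

### 5.1 A growing scale

Let β = B(θ, ρ), and change Algorithm 2.1 by using the scale A_t = βt at step t. The choice α = 1/t, a = 1 turns A_{t−1}vᵗ⁻¹ into A_{t−1}vᵗ⁻¹ + βh, and the greedy step does at least as well. Averaging over h as in Lemma 3.1 gives

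$$E\exp(-A_kv^k)\le(\cosh\beta-\rho\sinh\beta)^k.$$

Hence P(vᵏ ≤ θ) ≤ e^{−kI(θ)} for all k. This is the usual multiplicative weights calculation [3].

The coin construction of [2] shows that no k-term vote can guarantee a larger exponent. Let the learners be the coordinates of a uniformly random vector in {±1}^L with ⌈(1+ρ)L/2⌉ positive entries. This family has margin ρ. Fix k coordinates and nonnegative weights of sum at most one. If a pattern of k signs has average at most θ, then some cyclic shift of it has weighted sum at most θ. By exchangeability, the margin error is at least 1/k times the probability that the average is at most θ. As L → ∞, this probability tends to a binomial tail of size exp(−kI(θ) − O(ln k)).

For θ < s < ρ we have T(s) > (s−θ)/I(θ), and so **Γ < I(θ)**. A fixed scale always loses in the exponent, and a linearly growing scale removes the loss.

### 5.2 Half of the margin

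On [0, ρ], the second derivative I″(s) = 1/(1−s²) lies between 1 and 1/(1−ρ²). Thus I(s) lies between (ρ−s)²/2 and that quantity divided by 1−ρ². If I(s) is replaced by (ρ−s)²/2, the maximum in (1) is attained at s = √(ρθ). This gives

$$\frac{\rho(\sqrt\rho-\sqrt\theta)^2}{2}\ \le\ \Gamma\ \le\ \frac{\rho(\sqrt\rho-\sqrt\theta)^2}{2(1-\rho^2)}.$$

For ρ = 2γ and θ = γ, the exponents as γ → 0 are as follows.

| Bound | Exponent divided by γ² |
|---|---|
| Inequality (8) of [13] | 1/32 ≈ 0.031 |
| Exact value for Algorithm 2.1 | 3 − 2√2 ≈ 0.172 |
| Best k-term vote, or growing scale | 1/2 |

### 5.3 Large thresholds

Fix ρ and let θ = ρ − ν with ν → 0. As s → ρ, we have T(s) ∼ 2(1−ρ²)/(ρ−s). Hence

$$\Gamma\sim\frac{\nu^2}{8(1-\rho^2)}\sim\frac{I(\theta)}{4}.$$

For nearly maximal margins, the fixed scale thus costs a factor of four in the worst-case number of steps. Here n → ∞ first, and then ν → 0.

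The factor can be much larger when ρ is close to one. Convexity gives I(z) ≤ I(0)(1 − z/ρ) on [0, ρ], so

$$\Gamma\le\frac{\rho-\theta}{T(\theta)}\le\frac{(\rho-\theta)\,I(0)}{\rho\,\ln(\rho/(\rho-\theta))}.$$

For fixed θ and ρ → 1, we have I(θ)/I(0) → 1−θ. Therefore

$$\liminf_{\rho\to1}\frac{I(\theta)}{\Gamma}\ \ge\ \ln\frac1{1-\theta}.$$

The right side is unbounded as θ → 1. So no universal constant bounds the ratio between the optimal exponent and that of Algorithm 2.1.

## 6 Conclusion

We have determined the worst-case margin error exponent of Zhang's greedy boosting algorithm for all fixed 0 < θ < ρ < 1. It is given by (1), and no choice of a fixed scaling factor improves it, even with knowledge of the data. The same greedy step attains the optimal exponent once the scale grows linearly.

The lower bound is asymptotic in k, and it uses real-valued weak learners, as allowed in [13]. We have not determined the exponent when all learners must be ±1-valued.
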